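# A sharp self-normalized exponential inequality for Hilbert-valued $U$-statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the tail of a Hilbert-valued $U$-statistic of i.i.d. data divided by the root of the sum of the squared norms of its terms. For ordinary sums, this ratio is uniformly sub-Gaussian as soon as the variance is finite. For $U$-statistics degenerate of order $d\geq2$, we show that the analogous statement is false. Over kernels with tails $\exp(-t^\alpha)$, the expected bound $\exp(-cx^{2/d})$ holds uniformly in the sample size if and only if $\alpha\geq(2d-2)/(3d-2)$. Below this threshold, we find the optimal exponent. The inequality allows varying kernels, and applies to weighted and incomplete $U$-statistics with dense designs.

## 1. A self-normalized exponential inequality for Hilbert-valued $U$-statistics

### 1.1. Definition of self-normalized $U$-statistics

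Let $(\xi_i)_{i\geq1}$ be i.i.d. with values in a measurable space $(S,\mathcal S)$, and let $\mathbb H$ be a real separable Hilbert space. Write $[n]=\{1,\dots,n\}$. For each set $I=\{i_1<\dots<i_m\}$, let $h_I\colon S^m\to\mathbb H$ be measurable, and put $\xi_I=(\xi_{i_1},\dots,\xi_{i_m})$ and $X_I=h_I(\xi_I)$. The $U$-statistic and its square function are
$$
U_n=\sum_{I\subset[n],\,|I|=m}X_I,\qquad V_n=\Big(\sum_{I\subset[n],\,|I|=m}\|X_I\|^2\Big)^{1/2}.
$$

For completely degenerate kernels, Giraudo (2024) proved that
$$
\mathbb P\Big(\max_{m\leq n\leq N}\|U_n\|>x\Big)\leq A_m e^{-(x/y)^{2/m}}+B_m\int_1^\infty u(1+\log u)^{\frac{m(m+1)}2-1}\,\mathbb P\big(V_N^{\rm dec}>C_myu\big)\,du, \tag{1.1}
$$
where $V_N^{\rm dec}$ is the square function of the decoupled statistic. The form of (1.1) suggests that $U_n$ is the product of $V_n$ and a factor with tails $\exp(-cx^{2/m})$. We ask whether this is true: **can $y$ be replaced by the observed value of $V_n$?** The ratio $U_n/V_n$ is also of statistical interest, since it is the usual studentization of a degenerate $U$-statistic; see for instance Zheng (1996).

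For real sums ($m=1$), Giné, Götze and Mason (1997, Theorem 2.5) showed that $U_n/V_n$ is uniformly sub-Gaussian whenever it is bounded in probability. In particular, zero mean and finite variance suffice. A version for triangular arrays, with a constant added to the denominator, appears in Li et al. (2026).

For $m\geq2$, the inequalities of Arcones and Giné (1993), Giné, Latała and Zinn (2000), Adamczak (2006) and Giraudo (2021, 2024) use deterministic normalizations. Studentized non-degenerate $U$-statistics are treated by Shao and Zhou (2016) and Leung and Shao (2023), who obtain moderate deviations and nonuniform Berry–Esseen bounds respectively. Wu et al. (2026) obtain moderate deviations in high dimension. The closest work in the degenerate case is that of Ge, Sang and Shao (2025). They prove moderate deviations for $m=2$ and kernels $\sum_l\lambda_lg_l(x)g_l(y)$ with summable $\lambda_l>0$, using a normalizer built from the functions $g_l$. We know of no earlier result giving the tail of $\|U_n\|/V_n$ for general kernels, uniformly in $n$ and $x$.

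### 1.2. An exponential inequality and its optimality

**Definition 1.1.** Let $1\leq d\leq m$. The kernels are *degenerate of order $d$* if $\mathbb E[X_I\mid\xi_J]=0$ for all $I$ and all $J\subset I$ with $|J|<d$.

Thus $d=1$ means that the terms are centered, and $d=m$ is the setting of (1.1). Our tail assumption is that, for some $\alpha,\sigma>0$,
$$
\big(\mathbb E\|X_I\|^s\big)^{1/s}\leq\sigma s^{1/\alpha}\qquad\text{for all }I\text{ and }s\geq2. \tag{1.2}
$$
Up to a change of $\sigma$, this is equivalent to $\mathbb E\exp((\|X_I\|/\sigma)^\alpha)\leq2$. Define $\beta=\beta(d,\alpha)$ and $\alpha_d$ by
$$
\frac1\beta=\max\left\{\frac d2,\ \frac{(d-1)(d-1+1/\alpha)}{2d-1}\right\},\qquad \alpha_d=\frac{2d-2}{3d-2}. \tag{1.3}
$$
Then $\beta=2/d$ if and only if $\alpha\geq\alpha_d$.

**Theorem 1.2.** *Let $1\leq d\leq m$ and $\alpha>0$. There are constants $A,c>0$, depending only on $m$ and $\alpha$, with the following property. If the kernels are degenerate of order $d$ and satisfy (1.2), then for all $n\geq m$ and $x>0$,*
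$$
\mathbb P\Big(\|U_n\|>x\,n^{\frac{m-d}2}\big(V_n+\sigma n^{m/2}\big)\Big)\leq A\exp(-cx^{\beta}). \tag{1.4}
$$

For a fixed kernel, the term $\sigma n^{m/2}$ can be removed (Corollary 2.1). The exponent is optimal for all values of the parameters, and a single kernel shows this for every $x$.

**Theorem 1.3.** *Let $1\leq d\leq m$ and $\alpha>0$. There exist an i.i.d. sequence, a real symmetric kernel $h_I=h$ which is degenerate of order $d$ and satisfies (1.2), and constants $c,C>0$, such that for all $x\geq1$,*
$$
\sup_{n\geq m}\mathbb P\Big(|U_n|>x\,n^{\frac{m-d}2}\big(V_n+n^{m/2}\big)\Big)\geq c\exp(-Cx^{\beta}).
$$

We make three comments.

First, the threshold depends only on the order of degeneracy. It equals $0$, $1/2$ and $4/7$ for $d=1,2,3$, and increases to $2/3$. For $d=2$, the optimal exponent is $\min\{1,3\alpha/(1+\alpha)\}$. For each $d\geq2$, it tends to $0$ with $\alpha$. Hence the theorem of Giné, Götze and Mason does not extend to $U_n/V_n$, even for kernels with all moments finite.

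Second, self-normalization does weaken the required integrability. With the deterministic normalization $n^{m-d/2}$, the exponent obtained in Giraudo (2024) is $2\alpha/(2+d\alpha)$, which is smaller than $\beta$. Moreover, for $m=d\geq2$, no bound with that normalization has exponent $2/m$ when $\alpha<1$. Indeed, take
$$
h=\sum_{k=1}^m\zeta_k\prod_{k'\neq k}\varepsilon_{k'},
$$
where $\xi_i=(\varepsilon_i,\zeta_i)$, the $\varepsilon_i$ are random signs, and the $\zeta_i$ are independent of them and symmetric, with $\mathbb P(|\zeta_i|>t)=e^{-t^\alpha}$. With probability at least $2^{-n-2}e^{-n}$, all $\varepsilon_i$ equal $1$ and $\sum_{i\leq n}\zeta_i>n^{1/\alpha}$. On this event, $U_n/n^{m/2}\geq cn^{m/2-1+1/\alpha}$.

Third, the obstruction below the threshold comes from two effects acting together. One rare observation creates many equal terms of the same sign. Degeneracy is restored by large values of the kernel which the sample happens to miss, so that $V_n$ does not register them. Theorem 1.2 shows that no other mechanism produces a heavier tail.

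## 2. Applications

### 2.1. Index free kernel

Suppose that $h_I=h$ for all $I$, and set $R_n=\|U_n\|/(n^{(m-d)/2}V_n)$, with $0/0=0$.

**Corollary 2.1.** *If $h$ is degenerate of order $d$ and satisfies (1.2), there are constants $A,c>0$, depending on $m$, $\alpha$ and the law of $\|h(\xi_{[m]})\|$, such that*
$$
\sup_{n\geq m}\mathbb P(R_n>x)\leq A\exp(-cx^\beta),\qquad x>0. \tag{2.1}
$$
*Moreover, the following two assertions are equivalent:*

1. *for every such kernel, $\sup_n\mathbb E\exp(cR_n^{2/d})<\infty$ for some $c>0$;*
2. *$\alpha\geq(2d-2)/(3d-2)$.*

For $d=m$ and $\alpha\geq\alpha_m$, this gives
$$
\mathbb P(\|U_n\|>x,\ V_n\leq y)\leq A\exp\big(-c(x/y)^{2/m}\big).
$$
Compared with (1.1), this bound needs neither the integral nor the decoupled sample. On the other hand, its constants depend on the kernel, and it does not cover the running maximum.

### 2.2. Weighted sums and incomplete $U$-statistics

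**Corollary 2.2.** *Let $h$ be as in Corollary 2.1, and let $\kappa>0$. Let $X_I=w_Ih(\xi_I)$, where the family of weights $w_I\in[-1,1]$ is independent of $(\xi_i)$ and satisfies $\sum_{I\subset[n]}w_I^2\geq\kappa n^m$ almost surely. Then $\mathbb P(R_n>x)\leq A\exp(-cx^\beta)$ for all $x>0$, where $A$ and $c$ may also depend on $\kappa$.*

Weights in $\{0,1\}$ give the incomplete $U$-statistics which retain a fixed proportion of the terms. We do not treat sparse designs.

## 3. Proofs

### 3.1. Proof of Theorem 1.2

We first describe the strategy for a deviation of probability $e^{-p}$. Lemma B.1 labels the observations according to how atypical they are, and few of them receive a high label. We split the $U$-statistic according to the labels, and handle the atypical coordinates by the Cauchy–Schwarz inequality. The other coordinates are handled by Proposition A.4, applied in a larger Hilbert space. This change of Hilbert space is borrowed from the proof of (1.1). Proposition A.4 contains an integer parameter $l$, and optimizing over $l$ produces the exponent (1.3).

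Here $C$ denotes constants depending only on $m$ and $\alpha$. We may assume that $\sigma=1$. If $d\geq2$ and $\alpha>\alpha_d$, we replace $\alpha$ by $\alpha_d$, which preserves both (1.2) and $\beta$. Put $\gamma=1/\beta-d/2\geq0$. Then $\gamma=0$ if $d=1$. If $d\geq2$, we have $\alpha<2/3$ and
$$
\gamma=-\frac12+\Big(\frac1\alpha-\frac12\Big)\frac{d-1}{2d-1}. \tag{3.1}
$$
For disjoint sets $B_j$, $j\in K$, we identify $\prod_{j\in K}B_j$ with the family of sets formed by one element of each $B_j$. An empty product is $\{\emptyset\}$.

**Step 1: reduction to a multipartite sum.** It suffices to show that for every partition $B_1,\dots,B_m$ of $[n]$ (empty parts allowed) and every $p\geq1$,
$$
\mathbb P\Big(\Big\|\sum_{I\in B_1\times\dots\times B_m}X_I\Big\|>Cp^{1/\beta}n^{\frac{m-d}2}(V_n+n^{m/2})\Big)\leq Ce^{-p}. \tag{3.2}
$$
Indeed, (3.2) implies that the norm of this sum, divided by $n^{(m-d)/2}(V_n+n^{m/2})$, has $L^p$ norm at most $Cp^{1/\beta}$ for all $p\geq1$. Now place each index in a uniformly chosen part, independently of the others. The average of the sum over this random partition is $m!\,m^{-m}U_n$, a standard decoupling device (see de la Peña and Giné, 1999). The denominator does not depend on the partition. By Minkowski's inequality, the same moment bound therefore holds for $U_n$, and Markov's inequality gives (1.4).

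If $p>n$, then (3.2) is trivial, because the norm of the sum is at most $n^{m/2}V_n\leq p^{d/2}n^{(m-d)/2}V_n$. We thus assume that $1\leq p\leq n$, and put
$$
\rho=n/p,\qquad s_t=2^t(2+\log\rho)\quad(t\geq0),\qquad q=\lceil(18+3m)p\rceil.
$$

**Step 2: a simultaneous bound on all cells.** Call a labelling $\tau\colon[n]\to\{0,1,2,\dots\}$ *admissible* if
$$
\sum_{i:\,\tau(i)\geq1}s_{\tau(i)}\leq16p.
$$
A *cell* is given by an admissible $\tau$ and a vector $(t_1,\dots,t_m)$ such that all the sets $\Gamma_j=\{i\in B_j:\tau(i)=t_j\}$ are nonempty. We have $|\Gamma_j|\leq N_j$, where
$$
N_j=n\ \text{ if }t_j=0,\qquad N_j=16p/s_{t_j}\ \text{ if }t_j\geq1.
$$
In particular, $s_{t_j}\leq16p$ when $t_j\geq1$, so $t_j$ has at most $16p\leq e^{3p}$ possible values. By Lemma B.1(i), there are at most $e^{(17+3m)p}$ cells.

Fix a cell, and put $t^*=\max_jt_j$ and $s=s_{t^*}$. For $K\subset[m]$, let $\Gamma_K=\prod_{j\in K}\Gamma_j$, $N_K=\prod_{j\in K}N_j$ and
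$$
T_K^2=\sum_{J\in\Gamma_K}\Big\|\sum_{I'\in\Gamma_{K^c}}X_{J\cup I'}\Big\|^2.
$$
Thus $T_\emptyset$ is the norm of the sum over the cell.

Suppose that $|K|<d$, and put $r=m-|K|$. Condition on the $\xi_i$ with $i\in\bigcup_{j\in K}\Gamma_j$. On the index set $\bigcup_{j\notin K}\Gamma_j$, consider the $U$-statistic of order $r$ with terms
$$
X'_{I'}=(X_{J\cup I'})_{J\in\Gamma_K}\in\mathbb H^{\Gamma_K}\quad\text{for }I'\in\Gamma_{K^c},
$$
and with all other terms equal to zero. Here $\mathbb H^{\Gamma_K}$ is the Hilbert direct sum. By Fubini's theorem, this statistic is almost surely degenerate of order $d'=d-|K|$. Its norm is $T_K$, and its square function is at most $V_n$. The quantity $W_k^2$ of Proposition A.4 is the sum of $T_{K'}^2$ over the sets $K'\supset K$ with $|K'\setminus K|=k$.

We have $n\leq\rho q$ and $r-d'=m-d$. Hence, for each $l\in[d]$, Proposition A.4 gives, with probability at least $1-6e^{-q}$,
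$$
T_K\leq C\sum_{K'\supsetneq K}p^{\frac{|K'\setminus K|}2}T_{K'}+C\rho^{\frac{m-d}2}\Big(p^{r/2}\rho^{\frac{l-1}2}V_n+p^r\rho^{\frac{r-l}2}M_K\Big), \tag{3.3}
$$
where, by Hölder's inequality, we may take
$$
M_K^s=q^{-r}N_K^{s/2-1}\sum_{J\in\Gamma_K}\sum_{I'\in\Gamma_{K^c}}\mathbb E\big[\|X_{J\cup I'}\|^s\mid\xi_J\big].
$$
By the choice of $q$, outside an event of probability at most $Ce^{-p}$, inequality (3.3) holds for all cells, all $K$ with $|K|<d$, and all $l\in[d]$.

Outside a further event of probability at most $e^{-p}$, Lemma B.1(ii) provides an admissible labelling satisfying (B.1). From now on, we work outside these two events and consider only the cells of that labelling. For such a cell,
$$
M_K\leq CN_K^{1/2}s^{1/\alpha}\big(n^mq^{-r}/N_K\big)^{1/s}\leq CN_K^{1/2}s^{1/\alpha}. \tag{3.4}
$$
The last step uses $n/q\leq\rho$, $n/N_j\leq\rho s$ and $\rho s\leq e^{2s}$.

**Step 3: the contribution of one cell.** Let $K_0=\{j:t_j\geq1\}$, $k_0=|K_0|$ and $L=\prod_{j\in K_0}s_{t_j}$. For $K\supset K_0$, we have $N_K=n^{|K|}(16/\rho)^{k_0}/L$. Fix $l\in[d]$ and put
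$$
H_l=p^{d/2}n^{\frac{m-d}2}\Big(\rho^{\frac{l-1}2}V_n+\rho^{-\frac{l+k_0}2}L^{-1/2}s^{1/\alpha}n^{m/2}\Big).
$$
Note that $p^{m/2}\rho^{(m-d)/2}=p^{d/2}n^{(m-d)/2}$. If $K\supset K_0$ and $|K|<d$, then (3.3) and (3.4) give
$$
p^{|K|/2}T_K\leq C\sum_{K'\supsetneq K}p^{|K'|/2}T_{K'}+CH_l.
$$
If $|K|\geq d$, the Cauchy–Schwarz inequality gives directly
$$
p^{|K|/2}T_K\leq p^{|K|/2}n^{\frac{m-|K|}2}V_n=p^{m/2}\rho^{\frac{m-|K|}2}V_n\leq H_l.
$$
Downward induction on $|K|$ yields $p^{k_0/2}T_{K_0}\leq CH_l$. By the Cauchy–Schwarz inequality again,
$$
T_\emptyset\leq N_{K_0}^{1/2}T_{K_0}=(16p)^{k_0/2}L^{-1/2}T_{K_0}.
$$
Writing $\Lambda=p^{d/2}n^{(m-d)/2}(V_n+n^{m/2})$, we obtain
$$
T_\emptyset\leq C\Lambda\Big(\rho^{\frac{l-1}2}L^{-1/2}+\rho^{-\frac{l+k_0}2}L^{-1}s^{1/\alpha}\Big),\qquad l\in[d]. \tag{3.5}
$$
If $k_0\geq1$, the second term can be omitted for $l=d$, because
$$
T_\emptyset\leq N_{[m]}^{1/2}V_n\leq Cn^{m/2}\rho^{-1/2}L^{-1/2}V_n\leq C\Lambda\rho^{\frac{d-1}2}L^{-1/2}. \tag{3.6}
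$$

**Step 4: summation over the cells.** For the cell with $t^*=0$, take $l=1$ in (3.5). Since $\rho^{-1/2}(2+\log\rho)^{1/\alpha}\leq C$, this cell contributes at most $C\Lambda$.

For any other cell, write $L=sL'$, and define
$$
a_l(s)=\rho^{l/2}s^{-1/2}\quad(0\leq l\leq d),\qquad b_l(s)=\rho^{-\frac{l+1}2}s^{1/\alpha-1}\quad(1\leq l<d),\qquad b_d(s)=0.
$$
By (3.5) and (3.6), $T_\emptyset\leq C\Lambda L'^{-1/2}(a_{l-1}(s)+b_l(s))$ for every $l\in[d]$. Choose the smallest $l\in[d]$ such that $b_l(s)\leq a_l(s)$. Then either $l=1$ or $a_{l-1}(s)<b_{l-1}(s)$, so
$$
T_\emptyset\leq C\Lambda L'^{-1/2}\Big(s^{-1/2}+\sum_{l=1}^{d-1}\min\{a_l(s),b_l(s)\}\Big). \tag{3.7}
$$
The sum of $L'^{-1/2}$ over the cells with a given $t^*$ is at most $m\big(1+\sum_{t\geq1}s_t^{-1/2}\big)^{m-1}\leq C$. It remains to sum the bracket in (3.7) over the values $s=s_t\leq16p$.

The first term has a bounded sum. For $1\leq l<d$, a weighted geometric mean eliminates $\rho$. By (3.1),
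$$
\min\{a_l(s),b_l(s)\}\leq a_l(s)^{\frac{l+1}{2l+1}}b_l(s)^{\frac l{2l+1}}=s^{-\frac12+(\frac1\alpha-\frac12)\frac l{2l+1}}\leq s^\gamma\leq(16p)^\gamma.
$$
As $t$ increases, $a_l(s_t)$ decreases geometrically. Since $\alpha<1$, the sequence $b_l(s_t)$ increases geometrically. The sum of their minima over $\{t\geq1:s_t\leq16p\}$ is therefore at most $C$ times its largest term, hence at most $Cp^\gamma$. This remains valid when $\gamma=0$.

The cells together contribute at most $Cp^\gamma\Lambda$. Since $\gamma+d/2=1/\beta$, this proves (3.2). ∎

### 3.2. Proof of Theorem 1.3

It is enough to treat $m=d$. Indeed, given a kernel $h$ of order $d$, put $\tilde h(\xi_I)=\sum_{J\subset I,\,|J|=d}h(\xi_J)$ for $|I|=m$. This kernel is degenerate of order $d$, satisfies (1.2), and obeys
$$
U_n(\tilde h)=\binom{n-d}{m-d}U_n(h),\qquad V_n(\tilde h)^2\leq2^mn^{m-d}V_n(h)^2.
$$
In the examples below, $n$ can always be taken at least $m$.

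If $\alpha\geq\alpha_d$, let the $\xi_i$ be random signs and let $h$ be their product. With probability at least $2^{-n}$, we have $U_n=\binom nd$, while $V_n\leq n^{d/2}$. Taking $n$ of order $x^{2/d}$ proves the claim.

Now suppose that $\alpha<\alpha_d$, so that $d\geq2$. Define
$$
n_j=2^j,\qquad p_j=n_j^{(d-1/2)/(d-1+1/\alpha)},\qquad\rho_j=n_j/p_j.
$$
Since $\alpha<2$, we have $\rho_j\to\infty$. Choose $j_0$ such that $\rho_j\geq2$ and $n_j\geq m$ for $j\geq j_0$.

Each $\xi_i$ will be a sequence of independent centered coordinates $(f_{i,j},g_{i,j})_{j\geq j_0}$, with
$$
\mathbb P(f_{i,j}=1)=\mathbb P(f_{i,j}=-1)=\tfrac12e^{-p_j},\qquad\mathbb P(f_{i,j}=0)=1-e^{-p_j},
$$
$$
\mathbb P(g_{i,j}=1-\rho_j)=1/\rho_j,\qquad\mathbb P(g_{i,j}=1)=1-1/\rho_j.
$$
Skewed two-valued variables like $g_{i,j}$ were used by Novak (2005) in a counterexample for self-normalized sums. Put
$$
h^{(j)}(\xi_1,\dots,\xi_d)=n_j^{1/2}\sum_{k=1}^df_{k,j}\prod_{k'\neq k}g_{k',j},\qquad h=\sum_{j\geq j_0}h^{(j)}.
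$$
Each $h^{(j)}$ is symmetric and degenerate of order $d$. Moreover,
$$
|h^{(j)}|\leq dn_j^{1/2}\rho_j^{d-1}=dp_j^{1/\alpha},\qquad\mathbb P(h^{(j)}\neq0)\leq de^{-p_j}.
$$
Since $(p_j)$ is an increasing geometric sequence, for $s\geq2$ we get
$$
\sum_j\|h^{(j)}\|_{L^s}\leq d^2\sum_jp_j^{1/\alpha}e^{-p_j/s}\leq Cs^{1/\alpha}.
$$
Hence $h$ is well defined almost surely, is degenerate of order $d$, and satisfies (1.2).

Fix $j$ and take $n=n_j$. Let $G_j$ be the event that $f_{1,j}=1$, that $f_{i,j}=0$ for $2\leq i\leq n$, and that $g_{i,j}=1$ for all $i\leq n$. As $n_je^{-p_j}\to0$ and $\rho_j\geq2$,
$$
\mathbb P(G_j)=\tfrac12e^{-p_j}(1-e^{-p_j})^{n-1}(1-1/\rho_j)^n\geq ce^{-3p_j}.
$$
On $G_j$,
$$
U_n(h^{(j)})=n^{1/2}\binom{n-1}{d-1},\qquad V_n(h^{(j)})^2=n\binom{n-1}{d-1}\leq n^d.
$$
The statistics associated with $h-h^{(j)}$ are independent of $G_j$. By degeneracy,
$$
\mathbb E\,U_n(h-h^{(j)})^2=\mathbb E\,V_n(h-h^{(j)})^2\leq Cn^d.
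$$
So, with probability at least $1/2$, both statistics are at most $Cn^{d/2}$ in absolute value. Since $d-1/2>d/2$, for all large $j$ we have, with probability at least $ce^{-3p_j}$,
$$
\frac{|U_n(h)|}{V_n(h)+n^{d/2}}\geq c\,n^{(d-1)/2}=c\,p_j^{1/\beta}.
$$
Given $x\geq1$, take the first sufficiently large $j$ with $cp_j^{1/\beta}>x$. Then $p_j\leq Cx^\beta$, which completes the proof. ∎

### 3.3. Proof of the results of Section 2

We prove Corollary 2.2. Inequality (2.1) is the special case $w_I=1$, $\kappa=m^{-m}$.

Condition on the weights. We may assume that $x\geq1$ and that $\mu=\mathbb E\min\{\|h(\xi_{[m]})\|^2,1\}$ is positive. Since $R_n\leq n^{d/2}$, we may also assume that $n>x^{2/d}\geq x^\beta$. The variable
$$
Z=n^{-m}\sum_{I\subset[n]}w_I^2\min\{\|h(\xi_I)\|^2,1\}
$$
has mean at least $\kappa\mu$, and changes by at most $1/n$ when one observation is changed. The bounded differences inequality (McDiarmid, 1989) gives
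$$
\mathbb P(Z\leq\kappa\mu/2)\leq\exp(-n\kappa^2\mu^2/2)\leq\exp(-x^\beta\kappa^2\mu^2/2).
$$
Outside this event, $V_n^2\geq\kappa\mu n^m/2$, so $V_n+\sigma n^{m/2}$ is at most a constant multiple of $V_n$. Theorem 1.2 now gives the result.

The equivalence in Corollary 2.1 follows from (2.1) and Theorem 1.3. ∎

## Appendix A. A deviation inequality obtained by subsampling

In this appendix, $\Gamma$ is a finite set of indices, $1\leq d'\leq r\leq m$, and $I$ ranges over the $r$-element subsets of $\Gamma$. The variables $X_I=h_I(\xi_I)$ are square integrable and degenerate of order $d'$. For $E\subset\Gamma$, put
$$
U(E)=\sum_{I\subset E}X_I,\qquad V(E)^2=\sum_{I\subset E}\|X_I\|^2,
$$
and write $U=U(\Gamma)$, $V=V(\Gamma)$. Constants denoted by $C$ depend only on $m$.

### A.1. A second moment bound

Let $b>0$ and $v_I\geq0$. For $G\subset\Gamma$ and $E\subset\Gamma\setminus G$, define
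$$
\psi(G)=\Big(b^2+\sum_{I\cap G=\emptyset}v_I\Big)^{-1},\qquad\Delta_E^G=\sum_{E'\subset E}(-1)^{|E'|}\psi(G\cup E').
$$

**Lemma A.1.** *For every $k\geq0$, there is a constant $C_{r,k}$ such that, for all $G$,*
$$
\sum_{E\subset\Gamma\setminus G,\ |E|=k}|\Delta_E^G|\leq C_{r,k}\,b^{-2}.
$$

*Proof.* We use induction on $k$, the case $k=0$ being clear. By rescaling and removing $G$ from $\Gamma$, we may take $b=1$ and $G=\emptyset$. Put $v(B)=\sum_{I\supset B}v_I$ and $v=v(\emptyset)$. We may assume that $v>0$.

Call $i$ *heavy* if $v(\{i\})>v/(2k)$. There are at most $2kr$ heavy indices. For $i\in E$, we have $\Delta_E^\emptyset=\Delta_{E\setminus\{i\}}^\emptyset-\Delta_{E\setminus\{i\}}^{\{i\}}$. By induction, the sets $E$ containing a heavy index contribute at most $4krC_{r,k-1}$.

Suppose that $E$ contains no heavy index. The polynomial $P(z)=\sum_Iv_I\prod_{i\in I\cap E}z_i$ is then at least $v/2$ on $[0,1]^E$. For $\emptyset\neq B\subset E$, its mixed derivative in the variables $(z_i)_{i\in B}$ lies between $0$ and $v(B)$. Now $\Delta_E^\emptyset$ is the integral over $[0,1]^E$ of the mixed derivative of $(1+P)^{-1}$ in all the variables. The chain rule gives
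$$
|\Delta_E^\emptyset|\leq\sum_\pi|\pi|!\,(1+v/2)^{-|\pi|-1}\prod_{B\in\pi}v(B),
$$
where $\pi$ ranges over the partitions of $E$. Since $\sum_Bv(B)\leq2^rv$, the sum over all such $E$ is at most
$$
\sum_{j=1}^k(2^rv)^j(1+v/2)^{-j-1}\leq k2^{(r+1)k}.\qquad∎
$$

The next lemma exploits cancellation in the moments of a self-normalized ratio, as Giné, Götze and Mason (1997) did for sums.

**Lemma A.2.** *If $\nu\geq\max\{1,|\Gamma|\}$, $l\in[m]$ and $b>0$, then*
$$
\mathbb E\,\frac{\|U\|^2}{V^2+b^2}\leq C\Big(\nu^{r-d'+l-1}+\nu^{2r-d'-l}\,b^{-2}\,\mathbb E\max_I\|X_I\|^2\Big).
$$

*Proof.* Take $v_I=\|X_I\|^2$. The left side equals $\sum_{I,I'}\mathbb E[\langle X_I,X_{I'}\rangle\psi(\emptyset)]$.

For each $I$, at most $C\nu^{r-d'+l-1}$ sets $I'$ satisfy $|I\setminus I'|\leq r-d'+l-1$. Since $2|\langle X_I,X_{I'}\rangle|\leq v_I+v_{I'}$, these pairs contribute at most $C\nu^{r-d'+l-1}$.

The remaining pairs satisfy $|I\cap I'|\leq d'-l$. For such a pair, let $D$ be the symmetric difference of $I$ and $I'$. Inclusion–exclusion gives
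$$
\psi(\emptyset)=\sum_{G\subset D}\Delta_{D\setminus G}^G.
$$
The term indexed by $G$ is a function of $(\xi_i)_{i\notin G}$. Given these variables, $X_I$ and $X_{I'}$ are independent, because $G\cap I\cap I'=\emptyset$. Their conditional means are $\mathbb E[X_I\mid\xi_{I\setminus G}]$ and $\mathbb E[X_{I'}\mid\xi_{I'\setminus G}]$. By degeneracy,
$$
\mathbb E\big[\langle X_I,X_{I'}\rangle\Delta_{D\setminus G}^G\big]=0
$$
unless $|I\setminus G|\geq d'$ and $|I'\setminus G|\geq d'$. These two conditions imply $|G|\leq2(r-d')$.

There are at most $C\nu^{2(r-d')}$ such sets $G$. Given $G$ and $E=D\setminus G$, there are at most $C\nu^{d'-l}$ remaining pairs $(I,I')$ with symmetric difference $G\cup E$. These pairs therefore contribute at most
$$
C\nu^{d'-l}\sum_{|G|\leq2(r-d')}\mathbb E\Big[\max_I\|X_I\|^2\sum_{E\subset\Gamma\setminus G,\ |E|\leq2r}|\Delta_E^G|\Big].
$$
Lemma A.1 completes the proof. ∎

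### A.2. From subsamples to exponential bounds

Let $q\geq1$ be an integer. Let $\eta\subset\Gamma$ contain each index with probability $1/q$, independently of the other indices and of $\xi=(\xi_i)_{i\in\Gamma}$. Put $\varepsilon_0=e^{-5}/24$. The following lemma uses a splitting of the sample into independent blocks, an idea which goes back to Hoeffding (1963).

**Lemma A.3.** *For each $E\subset\Gamma$, let $F_E$ be an event in $\sigma(\xi_i,\ i\in E)$. If $\mathbb P(F_\eta)\leq\varepsilon_0$, then*
$$
\mathbb P\big(\mathbb P(F_\eta\mid\xi)\geq1/2\big)\leq6e^{-q}.
$$

*Proof.* Colour the indices independently and uniformly with $q$ colours, independently of $\xi$. Each colour class $E_1,\dots,E_q$ has the law of $\eta$. Let $N=\sum_{a=1}^q\mathbf 1_{F_{E_a}}$, and let $\lambda$ be its conditional mean given the colouring. By Markov's inequality, $\mathbb P(\lambda>6\varepsilon_0q)\leq1/6$.

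On the event $A=\{\mathbb P(F_\eta\mid\xi)\geq1/2\}$, we have $\mathbb E[N\mid\xi]\geq q/2$. As $N\leq q$, it follows that $\mathbb P(N\geq q/4\mid\xi)\geq1/3$ on $A$. Since $\lambda$ is independent of $\xi$,
$$
\mathbb P(A)/6\leq\mathbb P(N\geq q/4,\ \lambda\leq6\varepsilon_0q).
$$
Given the colouring, $N$ is a sum of independent indicators. Chernoff's bound $\mathbb P(N\geq u)\leq(e\lambda/u)^u$ then shows that the right side is at most $(24e\varepsilon_0)^{q/4}=e^{-q}$. ∎

**Proposition A.4.** *Let $\rho\geq1$ satisfy $|\Gamma|\leq\rho q$, and let $l\in[m]$ and $s\geq2$. Put*
$$
W_k^2=\sum_{|J|=k}\Big\|\sum_{I\supset J}X_I\Big\|^2,\qquad M=\Big(q^{-r}\sum_I\mathbb E\|X_I\|^s\Big)^{1/s}.
$$
*Then, with probability at least $1-6e^{-q}$,*
$$
\|U\|\leq C\sum_{k=1}^rq^{k/2}W_k+C\rho^{\frac{r-d'}2}\Big(q^{r/2}\rho^{\frac{l-1}2}V+q^r\rho^{\frac{r-l}2}M\Big).
$$

*Proof.* We may assume that $0<M<\infty$. Put $b=\rho^{(r-2l+1)/2}M$, $a=\rho^{(r-d'+l-1)/2}$ and $\nu=2\rho/\varepsilon_0$. Then $\mathbb P(|\eta|>\nu)\leq\varepsilon_0/2$. By Jensen's inequality, $\mathbb E\max_{I\subset\eta}\|X_I\|^2\leq M^2$. Lemma A.2, applied conditionally on $\eta$, gives
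$$
\mathbb E\Big[\mathbf 1_{|\eta|\leq\nu}\frac{\|U(\eta)\|^2}{V(\eta)^2+b^2}\Big]\leq Ca^2.
$$
Hence, for some $C_0$ depending only on $m$, the events
$$
F_E=\big\{\|U(E)\|>C_0a\,(V(E)+b)\big\}
$$
satisfy $\mathbb P(F_\eta)\leq\varepsilon_0$.

Next, with $\delta_i=\mathbf 1_{i\in\eta}$, we have the expansion
$$
U(\eta)=\sum_{|J|\leq r}q^{|J|-r}\prod_{i\in J}(\delta_i-1/q)\sum_{I\supset J}X_I,
$$
whose terms are orthogonal given $\xi$. Setting $Z^2=\sum_{k=1}^rq^kW_k^2$, we get
$$
\mathbb E\big[\|U(\eta)-q^{-r}U\|^2\mid\xi\big]\leq q^{-2r}Z^2,\qquad\mathbb E\big[V(\eta)^2\mid\xi\big]=q^{-r}V^2.
$$
By Markov's inequality, with conditional probability at least $1/2$, both
$$
\|U(\eta)\|\geq q^{-r}(\|U\|-2Z)\qquad\text{and}\qquad V(\eta)\leq2q^{-r/2}V
$$
hold. Consequently, $\mathbb P(F_\eta\mid\xi)\geq1/2$ on the event
$$
\big\{\|U\|>2Z+C_0a\,(2q^{r/2}V+q^rb)\big\}.
$$
By Lemma A.3, this event has probability at most $6e^{-q}$. Substituting the values of $a$ and $b$ gives the result. ∎

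## Appendix B. Labelling the atypical observations

We return to the notation of Subsection 3.1. In particular, (1.2) holds with $\sigma=1$, and $1\leq p\leq n$. The proof below conditions the product measure on an event and uses the chain rule for relative entropy, as in Marton (1996).

**Lemma B.1.**

*(i) There are at most $e^{17p}$ admissible labellings.*

*(ii) With probability at least $1-e^{-p}$, there is an admissible labelling $\tau$ such that, for every $t\geq0$,*
$$
Y_t(\tau):=\sum_{I\subset[n],\,|I|=m}\ \sum_{J\subset I,\ \tau\leq t\text{ on }J}\mathbb E\big[\|X_I\|^{s_t}\mid\xi_J\big]\leq n^m\big(C_1s_t^{1/\alpha}\big)^{s_t}, \tag{B.1}
$$
*where $C_1$ depends only on $m$.*

*Proof.* (i) We have $\sum_{t\geq1}e^{-s_t}\leq e^{-s_0}\leq1/\rho$. The number of admissible labellings is therefore at most
$$
e^{16p}\sum_\tau\prod_{i:\,\tau(i)\geq1}e^{-s_{\tau(i)}}\leq e^{16p}(1+1/\rho)^n\leq e^{17p}.
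$$

(ii) Let $A\in\sigma(\xi_1,\dots,\xi_n)$ be the event that no such labelling exists, and suppose that $\mathbb P(A)>e^{-p}$. Put $\mathbb Q=\mathbb P(\cdot\mid A)$ and
$$
f_i=\mathbb P(A\mid\xi_1,\dots,\xi_i)/\mathbb P(A),\qquad g_i=f_i/f_{i-1},
$$
with $f_0=1$ and $0/0=1$. Under $\mathbb Q$, the conditional law of $\xi_i$ given the past has density $g_i$ with respect to the original law $P_\xi$ of $\xi_1$. The function $\varphi(u)=u\log u-u+1$ is nonnegative, and
$$
\sum_{i=1}^n\mathbb E_{\mathbb Q}\int\varphi(g_i)\,dP_\xi=\sum_{i=1}^n\mathbb E_{\mathbb Q}\log g_i=\log\frac1{\mathbb P(A)}<p.
$$
Since $\varphi(u)\geq\frac12u\log u$ when $\log u\geq2$, we obtain
$$
\sum_{i=1}^n\mathbb E_{\mathbb Q}\big[\mathbf 1_{\log g_i>2}\log g_i\big]\leq2p.
$$

Define $\tau(i)=\min\{t\geq0:\log g_i\leq s_t\}$. If $\tau(i)\geq1$, then $\log g_i>s_{\tau(i)}/2\geq2$. Hence $\sum_{i:\,\tau(i)\geq1}s_{\tau(i)}$ has $\mathbb Q$-mean at most $4p$, and $\tau$ is admissible with $\mathbb Q$-probability at least $3/4$.

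For $J\subset[n]$ and a nonnegative measurable function $\phi$, we claim that
$$
\mathbb E_{\mathbb Q}\big[\phi(\xi_J)\mathbf 1_{\tau\leq t\text{ on }J}\big]\leq e^{|J|s_t}\,\mathbb E\,\phi(\xi_J).
$$
To see this, integrate out the largest index $j$ of $J$ conditionally on the past, using $g_j\mathbf 1_{\tau(j)\leq t}\leq e^{s_t}$. The labels of the smaller indices depend only on that past, so the operation can be repeated.

Together with (1.2), the claim gives
$$
\mathbb E_{\mathbb Q}Y_t(\tau)\leq2^mn^me^{ms_t}s_t^{s_t/\alpha}.
$$
By Markov's inequality, with $\mathbb Q$-probability at least $1-\sum_{t\geq0}2^{-t-3}=3/4$, every $Y_t(\tau)$ is at most $2^{t+3}$ times this bound. As $s_t\geq2^{t+1}$, this implies (B.1) for a suitable $C_1$ depending only on $m$.

Thus $\tau$ is admissible and satisfies (B.1) with $\mathbb Q$-probability at least $1/2$. This contradicts $\mathbb Q(A)=1$. ∎

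## References

- Adamczak, R. (2006). Moment inequalities for $U$-statistics. *Ann. Probab.* 34, 2288–2314.
- Arcones, M. A. and Giné, E. (1993). Limit theorems for $U$-processes. *Ann. Probab.* 21, 1494–1542.
- de la Peña, V. H. and Giné, E. (1999). *Decoupling: From Dependence to Independence.* Springer.
- Ge, L., Sang, H. and Shao, Q.-M. (2025). Self-normalized moderate deviations for degenerate $U$-statistics. arXiv:2501.03915.
- Giné, E., Götze, F. and Mason, D. M. (1997). When is the Student $t$-statistic asymptotically standard normal? *Ann. Probab.* 25, 1514–1531.
- Giné, E., Latała, R. and Zinn, J. (2000). Exponential and moment inequalities for $U$-statistics. In *High Dimensional Probability II*, 13–38. Birkhäuser.
- Giraudo, D. (2021). An exponential inequality for $U$-statistics of i.i.d. data. *Theory Probab. Appl.* 66, 408–429.
- Giraudo, D. (2024). An exponential inequality for Hilbert-valued $U$-statistics of i.i.d. data. arXiv:2409.11737.
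- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.
- Leung, D. and Shao, Q.-M. (2023). Nonuniform Berry–Esseen bounds for Studentized $U$-statistics. arXiv:2303.08619.
- Li, X., Liu, S.-H., Shao, Q.-M., Shi, H. and Xu, J.-Y. (2026). Necessary and sufficient conditions for the self-normalized central limit theorem for independent triangular arrays. arXiv:2611.08137.
- Marton, K. (1996). A measure concentration inequality for contracting Markov chains. *Geom. Funct. Anal.* 6, 556–571.
- McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*, 148–188. Cambridge University Press.
- Novak, S. Y. (2005). On self-normalized sums and Student's statistic. *Theory Probab. Appl.* 49, 336–344.
- Shao, Q.-M. and Zhou, W.-X. (2016). Cramér type moderate deviation theorems for self-normalized processes. *Bernoulli* 22, 2029–2079.
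- Wu, W., Yang, B., Zhou, W.-X. and Guo, X. (2026). Cramér-type moderate deviations for high-dimensional $U$-statistics. arXiv:2612.09435.
- Zheng, J. X. (1996). A consistent test of functional form via nonparametric estimation techniques. *J. Econometrics* 75, 263–289.
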